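# THE MAXIMUM NORM OF THE CORRECTION IN BLOCK-TOEPLITZ/HANKEL STRUCTURED TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured total least squares minimizes the sum of squares of the correction to the data. We ask how large the correction of a single sample can be. The data matrix consists of block-Toeplitz/Hankel, unstructured, and exact blocks, the model has $d$ equations with lag $s\ge1$, and each vector sample is measured in the Euclidean norm. The projector that yields the correction is shown to have maximum norm at most $\frac2\pi\nu\log\frac{\nu}{1+\log\nu}+34\nu$, where $\nu=sd$. This holds for every model and sample size, whatever the rank or conditioning of the weight matrix. For block-Hankel matrices whose blocks have at least $d$ columns, the bound is sharp up to $O(\nu)$. If the row dimension of the blocks may grow, the same is true for the corrections made by globally optimal solutions. For a fixed model, the least squares correction is therefore optimal in the 1- and ∞-norms up to a factor independent of the sample size.

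**Key words.** structured total least squares, structured total least norm, orthogonal projector, Lebesgue constant, Landau constants

**AMS subject classifications.** 15B05, 15A60, 65F35, 41A44

**1. Introduction.** The *structured total least squares* (STLS) problem

$$\min_{X,\Delta p}\|\Delta p\|_2^2\quad\text{subject to}\quad \mathcal S(p-\Delta p)X_{\rm ext}=0,\qquad X_{\rm ext}:=\begin{bmatrix}X\\-I_d\end{bmatrix},\tag{1.1}$$

fits a model $X\in\mathbb R^{n\times d}$ to a structured data matrix $\mathcal S(p)\in\mathbb R^{m\times(n+d)}$. For affine $\mathcal S$, the constraint is a linear system $G(X)\Delta p=r(X)$. When that system is solvable, its least norm solution is

$$\Delta p(X)=G^\top\Gamma^\dagger r,\qquad\text{where}\quad\Gamma:=GG^\top.\tag{1.2}$$

Markovsky, Van Huffel, and Pintelon [10] treat data matrices made of block-Toeplitz, block-Hankel, unstructured, and exact blocks. They prove that the weight matrix $\Gamma$ is block-Toeplitz with $s$ block subdiagonals, where $s$ is the lag of the model. For nonsingular $\Gamma$, this makes (1.2) computable in $O(m)$ flops.

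The criterion in (1.1) says little about individual samples. For data of amplitude one, it leaves room for a correction of order $\sqrt m$ concentrated in one place. Whether this can happen is decided by the maximum norm of the orthogonal projector

$$\Pi(X):=G^\top\Gamma^\dagger G.$$

The same norm measures what is lost by using (1.2) in place of the linear programs that arise for structured total least norm [12] and structured backward errors [7].

The standard way to bound such a norm is the decay estimate of Demko, Moss, and Smith [3]. It depends on the condition number of $\Gamma$, which can be unbounded as $m$ grows [15]. Two other results are free of conditioning. Boyd and Doyle [2] bound the peak gain of a stable convolution system by its order times its $\ell_2$ gain, up to a constant. On a finite horizon, however, $\Pi$ is not a convolution. For scalar exponential sums, the pointwise inequality of Borwein and Erdélyi [1] controls the diagonal of the projector; see also [4] and the discrete constructions in [11]. The resulting bound on row sums is still of order $\sqrt m$ near the ends of the horizon. For splines, the analogous uniform boundedness question is de Boor's conjecture, proved by Shadrin [14]. We have not found the question posed for (1.1).

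In this paper we determine the worst case up to a term linear in $\nu:=sd$. Define

$$\phi(\nu):=\frac2\pi\,\nu\log\frac{\nu}{1+\log\nu}.$$

For all structures of [10] with $s\ge1$, we prove that $\|\Pi(X)\|_\infty\le\phi(\nu)+34\nu$ for all $X$ and $m$, with vector samples measured in the Euclidean norm (section 3). For block-Hankel matrices with blocks of width at least $d$, the supremum is at least $\phi(\nu)-\nu$ (section 4). The logarithm is a boundary effect: outside a fraction $1/\nu$ of the horizon at each end, the bound is $3\nu+1$. Consequences are listed in section 5.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. For a vector sequence $x$, $\|x\|_\alpha$ is the $\ell_\alpha$ norm of $(|x_t|)_t$. The same symbol denotes the induced operator norm. A sequence $(F_t)$ is identified with $F(z)=\sum_tF_tz^t$, and

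$$\|F\|_{\mathbb T}:=\max_{|z|=1}\|F(z)\|,\qquad F^{[j]}(z):=\sum_{i=0}^jF_iz^i.$$

The lower triangular block-Toeplitz matrix with first block column $F_0,\dots,F_j$ is $\mathcal T_j(F)$. Logarithms are natural.

**2. The correction as a projection.** As in [10, (2.6)], we assume that

$$\mathcal S(p)=\begin{bmatrix}C^{(1)}&\cdots&C^{(q)}\end{bmatrix},\tag{2.1}$$

where each $C^{(l)}$ is block-Toeplitz, block-Hankel, unstructured, or exact. Different $C^{(l)}$ have disjoint parameters, and the blocks of the Toeplitz and Hankel parts have a common row dimension $K$. Put $\mathbf m:=m/K$.

Reversing the block columns turns a block-Toeplitz matrix into a block-Hankel one, and an unstructured matrix is block-Hankel with one block column. Every nonexact part may thus be written as

$$C^{(l)}=\big[C^{(l)}_{i+a}\big]_{0\le i<\mathbf m,\ 0\le a<\mathbf n_l},\qquad C^{(l)}_t\in\mathbb R^{K\times L_l}.$$

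With $l$ ranging over the nonexact parts, let

$$s:=\max_l(\mathbf n_l-1),\qquad L:=\sum_lL_l,\qquad T:=\mathbf m+s.$$

For $1\le k\le K$ and $0\le t<T$, the *sample* $p_k(t)\in\mathbb R^L$ collects the $k$th rows of the matrices $C^{(l)}_t$, with zeros where $C_t^{(l)}$ does not exist. We use the norms

$$\|p\|_\infty:=\max_{k,t}|p_k(t)|,\qquad\|p\|_1:=\sum_{k,t}|p_k(t)|.$$

They differ from the entrywise norms by a factor of at most $\sqrt L$, and agree with them for a scalar Hankel or Toeplitz matrix.

LEMMA 2.1 (polynomial form). *For every $X$ there is an $L\times d$ matrix polynomial $R$ of degree at most $s$ such that $\Pi(X)$ acts on each sequence $p_k$ as the orthogonal projector onto*

$$\{R(z)u(z):\ u\in\mathbb R^d[z],\ \deg u<\mathbf m\}.\tag{2.2}$$

*Moreover, $\Delta p(X)=\Pi(X)\delta$ for every solution $\delta$ of $G\delta=r$. If there are no exact blocks, then $\delta=p$ is such a solution.*

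*Proof.* Let $R_a$ stack the blocks of $X_{\rm ext}$ that multiply the $a$th block columns of the nonexact parts, with zeros for $a\ge\mathbf n_l$. The entries of $G\delta$ are the vectors $\sum_{a=0}^sR_a^\top\delta_k(i+a)$, where $0\le i<\mathbf m$. The padded coordinates have zero coefficients. Hence the row space of $G$ consists of $K$ copies of (2.2). Substituting $r=G\delta$ in (1.2) gives the second claim, and $\mathcal S(0)=0$ gives the third. ∎

PROBLEM 2.2 (maximum norm of the correction). *Given $s$ and $d$, find the supremum of $\|\Pi(X)\|_\infty$ over all structures* (2.1)*, all models $X$, and all sample sizes $m$.*

By Lemma 2.1, we may take $K=1$. Let $\Pi_{tj}$ be the $L\times L$ blocks of $\Pi$. Symmetry and duality give

$$\|\Pi\|_\infty=\|\Pi\|_1=\max_{0\le j<T}\ \max_{|v|=1}\ \sum_{t=0}^{T-1}|\Pi_{tj}v|.\tag{2.3}$$

For $s=0$, the projector is block diagonal and has norm at most one. From now on, $s\ge1$.

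*Example* 1. For $R(z)=1-z$, the matrix $G$ is the first difference matrix and $\Pi$ subtracts the mean. Thus $\|\Pi\|_\infty<2$, although the condition number of $\Gamma$ is of order $T^2$. Now replace the first entry of $G$ by $1/\sqrt{T-1}$. The kernel is then spanned by $(\sqrt{T-1},1,\dots,1)$, and the first row of the projector has absolute sum $(1+\sqrt{T-1})/2$. The band structure alone therefore gives no uniform bound.

**3. Properties of the projector $\boldsymbol\Pi$.** The main estimate is the following.

THEOREM 3.1 (uniform bound). *For every structure* (2.1) *with $s\ge1$, every $X$, and every $m$,*

$$\|\Pi(X)\|_\infty\le\Lambda_\nu:=\phi(\nu)+34\nu,\qquad\nu=sd.$$

*If $\min(j+1,T-j)\ge T/\nu$, then the sum in* (2.3) *is at most $3\nu+1$.*

We compare $\Pi$ with its counterparts on the line and on the half-line. Lemmas 3.2–3.4 estimate these two operators, and Lemmas 3.5 and 3.6 estimate their distance from $\Pi$. Lemma 3.7 handles the part of a column where neither comparison is accurate enough.

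We may assume that $R(z)$ has full column rank on the unit circle. Indeed, append the rows $\varepsilon I_d$ to $R$. The new projector, compressed to the original coordinates, is $G^\top(\Gamma+\varepsilon^2I)^{-1}G$, which tends to $\Pi$ as $\varepsilon\to0$. Our bounds do not depend on $L$, so they pass to the limit. In this section we work over $\mathbb C$.

The matrix Fejér–Riesz theorem [13] gives a $d\times d$ polynomial $D$ of degree at most $s$, invertible on the closed unit disk, with $D^*D=R^*R$ on the circle. Then

$$\Theta:=RD^{-1}=\sum_{i\ge0}\Theta_iz^i$$

is analytic on the closed disk and satisfies $\Theta^*\Theta=I_d$ on the circle.

For an interval $I\subseteq\mathbb Z$, let $\Pi_I$ be the orthogonal projector in $\ell_2(\mathbb Z,\mathbb C^L)$ onto the closed span of the columns of $z^kR$ with $[k,k+s]\subseteq I$. These subspaces increase with $I$. We have $\Pi=\Pi_{[0,T-1]}$ and

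$$\Pi_{\mathbb Z}=\Theta\Theta^*,\qquad\Pi_+:=\Pi_{[0,\infty)}=\Theta P_+\Theta^*,$$

where $P_+$ deletes negative powers of $z$. Fix $j\ge0$ and a unit vector $v$, and put $e:=z^jv$. The sum in (2.3) is $\|\Pi e\|_1$.

The trace inequality used next is the device of [2].

LEMMA 3.2 (Hankel estimates). *For a vector sequence $y$ whose Hankel matrix has finite nuclear norm,*

$$\sum_{t\ge0}|y_t|\le2\,\big\|[y_{a+b}]_{a,b\ge0}\big\|_*.\tag{3.1}$$

*The matrix $H:=[\Theta_{a+b+1}]_{a,b\ge0}$ has rank at most $\nu$, and*

$$\sum_{i\ge0}i\|\Theta_i\|_{\rm F}^2\le\nu,\qquad\|\Pi_{\mathbb Z}e\|_1\le2\nu+1.\tag{3.2}$$

*Proof.* The blocks in positions $(a,a)$ occupy distinct block rows and columns, so the sum of their norms is at most the nuclear norm. The same holds for the positions $(a,a+1)$. This proves (3.1).

The identity $\Theta D=R$ gives $\Theta_t=-\sum_{k=1}^s\Theta_{t-k}D_kD_0^{-1}$ for $t>s$. The first $s$ block columns of $H$ therefore span its range, and $\operatorname{rank}H\le sd$. Since $\|H\|\le\|\Theta\|_{\mathbb T}=1$, we get $\sum_i i\|\Theta_i\|_{\rm F}^2=\|H\|_{\rm F}^2\le\nu$.

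Let $\Phi:=\Theta\Theta^*$. The matrix $[\Phi_{a+b+1}]_{a,b}=H\,[\Theta^*_{c-b}]_{c,b}$ has rank at most $\nu$ and norm at most $\|\Phi-\frac12I\|_{\mathbb T}=\frac12$. Its adjoint is $[\Phi_{-a-b-1}]_{a,b}$. By (3.1), each of $\sum_{k>0}|\Phi_kv|$ and $\sum_{k<0}|\Phi_kv|$ is at most $\nu$. Finally, $|\Phi_0v|\le1$. ∎

On the half-line, partial sums of $\Theta$ appear. Write $(1-z)^{-1/2}=\sum_k\lambda_kz^k$, and let $\mathcal L_N:=\sum_{k=0}^N\lambda_k^2$ be the *Landau constants*. The Wallis bounds $1/(\pi(k+1))\le\lambda_k^2\le1/(\pi k)$ give, for $N\ge1$,

$$\tfrac1\pi\log N\le\mathcal L_N\le1.32+\tfrac1\pi\log N.\tag{3.3}$$

In particular,

$$\beta:=\mathcal L_\nu+1\le2.32\,\nu^{1/4}.$$

Landau [9] bounded the $j$th partial sum of an analytic function of modulus at most one in the disk by $\mathcal L_j$. We apply his argument on a coarser grid to remove the dependence on $j$.

LEMMA 3.3 (partial sums). *Suppose that $\|\mathcal T_j(F)\|\le\mu$ and $\sum_{i=0}^ji\|F_i\|^2\le N$, where $N\ge1$ is an integer. Then $\|F^{[j]}\|_{\mathbb T}\le\mu\mathcal L_N+1$.*

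*Proof.* The assumptions are invariant under rotations of $z$, so it suffices to estimate $\sum_{i\le j}F_i$. Put $w:=\lfloor j/(N+1)\rfloor+1$ and $c_k:=w^{-1/2}\lambda_{\lfloor k/w\rfloor}$. Then

$$c(z)^2=\frac{1-z^w}{w(1-z)^2}=\sum_{k\ge0}\min\Big(1,\frac{k+1}w\Big)z^k.$$

Also $\sum_{k\le j}c_k^2\le\mathcal L_N$, because $\lfloor j/w\rfloor\le N$. Hence

$$\Big\|\sum_{i=0}^j\min\Big(1,\frac{j-i+1}w\Big)F_i\Big\|=\Big\|\sum_{0\le b\le a\le j}c_{j-a}F_{a-b}c_b\Big\|\le\mu\mathcal L_N.$$

The weight differs from one only for the $w-1$ indices $i\ge j-w+2$, and these satisfy $i>N(w-1)$. By the Cauchy–Schwarz inequality, the sum of $\|F_i\|$ over them is at most $(N\sum1/i)^{1/2}\le1$. ∎

The first sum in (3.2) has to be shared between the coefficients of $\Theta$ before and after time $j$. This tradeoff produces the denominator $1+\log\nu$ in $\phi$.

LEMMA 3.4 (the half-line). *The sequence $x^+:=\Pi_+e$ satisfies*

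$$\|x^+\|_{\mathbb T}\le\beta,\qquad\sum_{t>2j}|x_t^+|\le\phi(\nu)+5.6\,\nu.$$

*Proof.* We have

$$x^+=\Theta g,\qquad g(z):=\sum_{i=0}^j\Theta_i^*v\,z^{j-i}.\tag{3.4}$$

Put $\eta:=\sum_{i\le j}i\|\Theta_i\|_{\rm F}^2$ and $N:=\max(1,\lceil\eta\rceil)\le\nu$. Lemma 3.3 gives $\|\Theta^{[j]}\|_{\mathbb T}\le\mathcal L_N+1\le\beta$, which proves the first claim.

By (3.4), $[x^+_{2j+1+a+b}]_{a,b\ge0}=H'W$. Here $H':=[\Theta_{j+1+a+c}]_{a,c\ge0}$, and $W$ is the Toeplitz matrix with symbol $\sum_{i\le j}\Theta_i^*v\,z^i$. Thus $\|W\|\le\mathcal L_N+1$. As a submatrix of $H$, the matrix $H'$ has rank at most $\nu$. Moreover,

$$\|H'\|_{\rm F}^2=\sum_{i>j}(i-j)\|\Theta_i\|_{\rm F}^2\le\nu-\eta.$$

It follows that $\|H'\|_*\le\sqrt{\nu(\nu-\eta)}\le\nu-\eta/2$. Since $\eta\ge N-1$, (3.1) yields

$$\sum_{t>2j}|x^+_t|\le(2\nu+1-N)(\mathcal L_N+1).$$

The elementary inequality (A.1) of the appendix completes the proof. ∎

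Next we return to the finite horizon. The first comparison uses averaging over shifted windows, an idea familiar for exponential sums [1, 11].

LEMMA 3.5 (comparison with the line). *If $2j<T$, then $\|(\Pi_{\mathbb Z}-\Pi)e\|_2^2\le\nu/(j+1)$.*

*Proof.* For $0\le k\le j$, the interval $[k,k+j]$ lies in $[0,T-1]$. Monotonicity and shift invariance give

$$(j+1)\operatorname{trace}\Pi_{jj}\ge\sum_{k=0}^j\operatorname{trace}(\Pi_{[k,k+j]})_{jj}=\operatorname{trace}\Pi_{[0,j]}\ge d(j+1-s).$$

On the other hand, $\operatorname{trace}(\Pi_{\mathbb Z})_{jj}=d$. The difference $\Pi_{\mathbb Z}-\Pi$ is an orthogonal projector, so the squared norm in question is at most the trace of its $(j,j)$ block. ∎

For the second comparison we need a lemma of Halász [6]; see also [4, sect. 1]. *For every integer $w\ge1$ there is a polynomial $\psi_0$ of degree at most $w$ with $\psi_0(0)=1$, $\psi_0(1)=0$, and $\|\psi_0\|_{\mathbb T}\le\exp(2/w)$.* Its use with one factor per mode follows the work on exponential sums in [6, 8].

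LEMMA 3.6 (comparison with the half-line). *For $b\ge j$,*

$$\|(\Pi_+-\Pi_{[0,b]})e\|_2^2\le\frac{14\beta^2\nu^2}{b-j+1}.$$

*Proof.* If $b-j<6\nu^2$, the right-hand side exceeds one. Otherwise, put $w:=\lfloor(b-j)/\nu\rfloor-1$. Then $w\ge2(b-j)/(3\nu)$, so that $4\nu/w\le6\nu^2/(b-j)\le1$.

Factor $\det D(z)=\det D(0)\prod_{k=1}^\nu(1-\zeta_kz)$ with $|\zeta_k|<1$, allowing $\zeta_k=0$. The polynomial

$$\psi(z):=\prod_{k=1}^\nu\psi_0(\zeta_kz)$$

is divisible by $\det D$. With $g$ from (3.4), $\psi D^{-1}g$ is therefore a polynomial, of degree at most $\nu w+s(d-1)+j\le b-s$. Consequently, $\psi x^+=R\,\psi D^{-1}g$ lies in the range of $\Pi_{[0,b]}$.

The best approximation of $x^+$ in that range is $\Pi_{[0,b]}e$. Using $\psi(0)=1$ and Lemma 3.4, we obtain

$$\|x^+-\Pi_{[0,b]}e\|_2^2\le\|(1-\psi)x^+\|_2^2\le\beta^2\big(\|\psi\|_2^2-1\big)\le\beta^2\big(\exp(4\nu/w)-1\big)\le\frac{12\beta^2\nu^2}{b-j}.$$

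Since $b-j\ge6$, the claim follows. ∎

These lemmas already give a bound of order $\nu\log\nu$. To obtain the right constant, we use a displacement identity of Gohberg–Semencul type [5] and a moment identity for its generators.

LEMMA 3.7 (distant entries). *Let $2j<T$ and $(j+1)\nu\le T$. For every integer $h\ge0$,*

$$\sum_{j+h<t<T-h}|\Pi_{tj}v|^2\le\frac{9\beta^2\nu}{h+1}.$$

*Proof.* Extending the horizon by one sample increases the rank of the projector by $d$. Hence

$$\Pi_{[0,T]}=\Pi_{[0,T-1]}+UU^*=\Pi_{[1,T]}+VV^*,$$

where $U$ and $V$ have $d$ orthonormal columns and $L\times d$ blocks $U_a,V_a$, $0\le a\le T$. By shift invariance,

$$\Pi_{ab}-\Pi_{a-1,b-1}=V_aV_b^*-U_aU_b^*.\tag{3.5}$$

Set $b=a$, take the trace, multiply by $a$, and sum over $0\le a\le T$. The left-hand side gives $-\operatorname{trace}\Pi=-\mathbf md$. Adding $T\|U\|_{\rm F}^2=Td$ yields

$$\sum_{a=0}^Ta\|V_a\|_{\rm F}^2+\sum_{a=0}^T(T-a)\|U_a\|_{\rm F}^2=\nu.\tag{3.6}$$

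In particular, $\sum_{i\le j}\|U_i\|\le\sqrt{(j+1)\nu/(T-j)}\le\sqrt2$. This bounds both $\|U^{[j]}\|_{\mathbb T}$ and $\|\mathcal T_j(U)\|$. Summing (3.5) along diagonals gives

$$\mathcal T_j(V)\mathcal T_j(V)^*=[\Pi_{ab}]_{a,b=0}^j+\mathcal T_j(U)\mathcal T_j(U)^*,$$

so $\|\mathcal T_j(V)\|\le\sqrt3$. By (3.6) and Lemma 3.3, $\|V^{[j]}\|_{\mathbb T}\le\sqrt3\,\mathcal L_\nu+1$.

For $t\ge j$, (3.5) also gives

$$\Pi_{tj}=\sum_{i=0}^j\big(V_{t-j+i}V_i^*-U_{t-j+i}U_i^*\big).$$

If $j+h<t<T-h$, each index $a=t-j+i$ satisfies $h<a<T-h$. Let $\tilde U,\tilde V$ retain only the blocks with such indices. By (3.6), each has squared Frobenius norm at most $\nu/(h+1)$. For the stated range of $t$, the vector $\Pi_{tj}v$ is the Fourier coefficient of index $t-j$ of

$$\tilde V(z)V^{[j]}(z)^*v-\tilde U(z)U^{[j]}(z)^*v,\qquad|z|=1.$$

The $L_2$ norm of this function is at most $(\sqrt3\,\mathcal L_\nu+1+\sqrt2)\sqrt{\nu/(h+1)}\le3\beta\sqrt{\nu/(h+1)}$. Parseval's identity finishes the proof. ∎

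*Proof of Theorem* 3.1. Reversing time replaces $R$ by $z^sR(1/z)$, so we may assume that $2j<T$. Put $x:=\Pi e$. For any finite index set $J$, (3.2) and Lemma 3.5 give

$$\sum_{t\in J}|x_t|\le2\nu+1+\sqrt{|J|\nu/(j+1)}.\tag{3.7}$$

If $(j+1)\nu\ge T$, the choice $J=[0,T-1]$ gives $\|x\|_1\le3\nu+1$.

Otherwise, put $h:=\lfloor T/\beta^2\rfloor$ and divide $[0,T-1]$ into three sets.

1. The indices $t\le2j$ contribute at most $2\nu+1+\sqrt{2\nu}\le4.5\,\nu$, by (3.7).

2. There are at most $2h$ indices $t>2j$ with $t\le j+h$ or $t\ge T-h$. Lemma 3.6 with $b=T-1$ gives $\|x-x^+\|_2^2\le28\beta^2\nu^2/T$. By Lemma 3.4, these indices contribute at most
$$\phi(\nu)+5.6\,\nu+\sqrt{56h\beta^2\nu^2/T}\le\phi(\nu)+13.1\,\nu.$$

3. By Lemma 3.7, the remaining indices contribute at most
$$3\beta\sqrt{T\nu/(h+1)}\le3\beta^2\sqrt\nu\le16.2\,\nu.$$

The total is less than $\phi(\nu)+34\nu$. ∎

Lemma 3.6 also gives a decay estimate that does not involve the conditioning of $\Gamma$.

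COROLLARY 3.8 (uniform decay). *Under the assumptions of Theorem* 3.1, *$\|\Pi_{ij}\|\le28\beta^2\nu^2/|i-j|$ for $i\ne j$.*

*Proof.* Let $i<j$ and $b:=\lfloor(i+j)/2\rfloor$. The matrix $E:=\Pi-\Pi_{[0,b]}-\Pi_{[b+1,T-1]}$ is an orthogonal projector with $E_{ij}=\Pi_{ij}$. Since $0\preceq E_{ii}\preceq(\Pi_+-\Pi_{[0,b]})_{ii}$, Lemma 3.6 gives $\|E_{ii}\|\le28\beta^2\nu^2/(j-i)$. Time reversal gives the same bound for $\|E_{jj}\|$. Now use $\|E_{ij}\|^2\le\|E_{ii}\|\,\|E_{jj}\|$. ∎

No faster uniform rate in $|i-j|$ is possible, because $\Pi_{0,T-1}=-1/T$ for $R(z)=1-z$. This rate is not summable, so Theorem 3.1 cannot be obtained from a uniform decay estimate alone.

**4. Sharpness of the bound.** Theorem 3.1 covers every model, including models that fit the data badly. We now show that it is sharp, and that global optimality of the model does not improve the worst case when $K$ is unrestricted.

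THEOREM 4.1 (worst case). *Fix $s\ge1$ and $L\ge d$. Let $\mathcal S(p)$ be block-Hankel with $s+1$ block columns and $K\times L$ blocks. Then*

$$\sup_{K,m,p}\frac{\|\Delta\hat p\|_\infty}{\|p\|_\infty}=\sup_{m,X}\|\Pi(X)\|_\infty\ge\phi(\nu)-\nu.\tag{4.1}$$

*The first supremum ranges over the nonzero data for which* (1.1) *has a global solution, and over the global solutions $(\hat X,\Delta\hat p)$. The second does not depend on $K$.*

We begin with the scalar case. The construction uses about $\nu/\log\nu$ modes to form Landau's extremal function [9], which has a large partial sum. The other modes are placed on widely separated time scales, as in [2]. Each of them adds twice that partial sum to the norm.

LEMMA 4.2. *For $L=d=1$ and $s=\nu$, we have $\sup_{m,X}\|\Pi(X)\|_\infty\ge\phi(\nu)-\nu$.*

*Proof.* Let $B$ be a Blaschke product of degree $\nu$ with real coefficients. Its numerator, scaled to have leading coefficient $-1$, is the polynomial $R$ of a model $X$. For this model we can take $\Theta=B$. Fix $1\le N\le\nu$. As $m\to\infty$, column $N$ of $\Pi$ converges in $\ell_2$ to

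$$x^B:=Bg^B,\qquad g^B(z):=\sum_{i=0}^NB_iz^{N-i};$$

see (3.4). By Fatou's lemma, it suffices to make $\|x^B\|_1$ large. We use the same notation for Blaschke products of smaller degree.

The polynomial $Q(z):=\sum_{k=0}^N\lambda_kz^k$ has strictly decreasing positive coefficients. By the Eneström–Kakeya theorem, it has no zeros in the closed disk. Thus $B(z):=z^NQ(1/z)/Q(z)$ is a real Blaschke product of degree $N$. The number $g^B(1)$ is the coefficient of $z^N$ in $B/(1-z)$. Since $Q^2$ and $1/(1-z)$ agree through degree $N$, it is also the coefficient of $z^N$ in $z^NQ(1/z)Q(z)$. Therefore

$$g^B(1)=\mathcal L_N,\qquad\|x^B\|_1\ge|x^B(1)|=\mathcal L_N.$$

To raise the degree, we use the factors

$$b_a(z):=\frac{a-z}{1-az}=a-(1-a^2)\sum_{t\ge1}a^{t-1}z^t,\qquad0<a<1.$$

For every power series $F$ with summable coefficients,

$$\lim_{a\uparrow1}\|b_aF\|_1=\|F\|_1+2|F(1)|.\tag{4.2}$$

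Indeed, let $F$ be a polynomial. The coefficients of $b_aF$ up to $\deg F$ tend to those of $F$. The later ones equal $-(1-a^2)a^{t-1}F(1/a)$, and their absolute sum tends to $2|F(1)|$. The general case follows by density, because $\|b_a\|_1\le3$.

For any finite Blaschke product $B$, we have $g^{b_aB}\to g^B$ as $a\uparrow1$. Hence $\|x^{b_aB}-b_ax^B\|_1\to0$, and (4.2) gives

$$\|x^{b_aB}\|_1\to\|x^B\|_1+2|g^B(1)|,\qquad g^{b_aB}(1)\to g^B(1).$$

Append $\nu-N$ factors in succession, each with $a$ sufficiently close to one. The supremum of $\|x^B\|_1$ in degree $\nu$ is then at least $(2\nu-2N+1)\mathcal L_N$. The claim follows from (A.2). ∎

*Proof of Theorem* 4.1. We first prove the inequality, with $K=1$ and $L=d$. Take a scalar model of order $\nu=sd$ and a horizon $T>\nu$. To each solution $y$ of its recurrence associate

$$w(t):=\big(y_t,\ \varepsilon y_{t+s},\ \dots,\ \varepsilon y_{t+(d-1)s}\big)^\top,\qquad\varepsilon\ne0.$$

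The samples $w(0),\dots,w(s-1)$ list the free initial values $y_0,\dots,y_{\nu-1}$, up to nonzero factors. Thus $w(s)$ is a linear function of these samples, and this function defines a model $X_\varepsilon\in\mathbb R^{\nu\times d}$. By shift invariance and a dimension count, $\ker G(X_\varepsilon)$ consists exactly of the sequences $w$ on $[0,T-1]$.

As $\varepsilon\to0$, this kernel tends to the scalar kernel placed in the first channel. So $\Pi(X_\varepsilon)$ tends to the direct sum of the scalar projector and an identity. Lemma 4.2 now gives the inequality in (4.1). For $L>d$, put $L-d$ channels with zero coefficients in front of the others.

Next we prove the equality. Lemma 2.1 gives $\Delta\hat p=\Pi(\hat X)p$, so the left-hand side is at most the second supremum.

For the converse, let $G$ and $\Pi$ refer to one sequence of length $T$. The coefficient $R_s$ contains $-I_d$. Hence $G(X)$ always has full row rank, and $\Pi(X)$ is continuous. For the same reason, any $s+1$ samples that satisfy the model equation extend to an element of $\ker G(X)$.

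Fix $\bar X$ and choose $y$ with $\|y\|_\infty=1$ and $\|\Pi(\bar X)y\|_\infty=\|\Pi(\bar X)\|_\infty$. Choose $u_1,\dots,u_n\in\ker G(\bar X)$ whose first $s+1$ samples form the columns of $\rho\,[I_n\ \ \bar X]^\top$. Here $\rho>0$ is small enough that all $\|u_i\|_\infty\le1$. Let the data $p$ consist of $y$ and $M$ copies of each $u_i$. Then $K=1+Mn$ and $\|p\|_\infty=1$.

The first $d$ rows of $G(X)$ are $[X_{\rm ext}^\top\ \ 0]$, and $G=G\Pi$. The STLS cost function $f_0(X):=\|\Delta p(X)\|_2^2$ therefore satisfies

$$f_0(X)\ge M\sum_{i=1}^n\|\Pi(X)u_i\|_2^2\ge M\rho^2\,\frac{\|X-\bar X\|_{\rm F}^2}{1+\|X\|^2},\qquad f_0(\bar X)\le T.$$

For large $M$, the set $\{X:f_0(X)\le T\}$ is nonempty and compact, and it shrinks to $\bar X$ as $M\to\infty$. Global solutions thus exist and satisfy $\hat X\to\bar X$. Finally,

$$\|\Delta\hat p\|_\infty\ge\|\Pi(\hat X)y\|_\infty\to\|\Pi(\bar X)\|_\infty.\qquad∎$$

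**5. Applications.** For $\alpha\in\{1,\infty\}$, consider the total least norm misfit of a model, in the sample norms of section 2:

$$f_\alpha(X):=\min\{\|\delta\|_\alpha:\ \mathcal S(p-\delta)X_{\rm ext}=0\}.$$

It is also a structured backward error of $X$; compare [7, 12]. Equivalence of norms shows that (1.2) attains it within a factor of order $\sqrt m$. Theorem 3.1 removes the dependence on $m$.

COROLLARY 5.1 (optimality in other norms). *Assume* (2.1) *with $s\ge1$, and let the constraint be feasible at $X$. Then*

$$f_\alpha(X)\le\|\Delta p(X)\|_\alpha\le\Lambda_\nu f_\alpha(X),\qquad\alpha\in\{1,\infty\}.$$

*For the structures of Theorem* 4.1, *no factor smaller than $\phi(\nu)-\nu$ is valid for all $m$, $X$, and $p$.*

*Proof.* Apply $\Delta p(X)=\Pi\delta$ to a minimizer $\delta$, and use (2.3) and Theorem 3.1. For sharpness, choose $p$ attaining $\|\Pi\|_\alpha$ and note that $f_\alpha(X)\le\|p\|_\alpha$. ∎

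The comparison is for a fixed model. It does not assert that the STLS estimate $\hat X$ nearly minimizes $f_\alpha$. It does show that any minimizer of $\|\Delta p(X)\|_\alpha$ over the feasible models minimizes $f_\alpha$ within the factor $\Lambda_\nu$. When $\Gamma$ is nonsingular, this cost is evaluated in $O(m)$ flops by the method of [10].

The results specialize as follows.

1. *Hankel low-rank approximation.* For a scalar Hankel matrix with $n+1$ columns and $d=1$, we have $\nu=n$. Every fitted sequence $\hat p=p-\Delta p(X)$ satisfies $\|\hat p\|_\infty\le(1+\Lambda_n)\|p\|_\infty$, whatever its length. This includes global solutions, local solutions, and intermediate iterates. The worst Lebesgue constant of least squares fitting by solutions of an order $n$ recurrence is $\phi(n)+O(n)$.

2. *Smoothing with bounded noise.* Let $p=\bar p+\tilde p$, where $\mathcal S(\bar p)\bar X_{\rm ext}=0$. Smoothing with the model $\bar X$ leaves the error $(I-\Pi(\bar X))\tilde p$. Its amplitude is at most $(1+\Lambda_\nu)\|\tilde p\|_\infty$. The model need not be stable or controllable.

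3. *Outliers.* For fixed $X$, a change of size one in sample $j$ changes (1.2) by at most $\Lambda_\nu$ in the 1-norm. Its effect on a sample $t\ne j$ is at most $28\beta^2\nu^2/|t-j|$.

**6. Conclusions.** For the structures (2.1) with $s\ge1$, the projector that defines the STLS correction is bounded in the maximum norm in terms of $\nu=sd$ alone. For block-Hankel matrices with blocks of width at least $d$, the worst case is

$$\frac2\pi\,\nu\,(\log\nu-\log\log\nu)+O(\nu).$$

The constant in the linear term has not been optimized. The extremal examples use long horizons and, for global solutions, a large row dimension $K$. We have not determined the worst case for global solutions with $K=1$, nor the best dependence on $\nu$ in Corollary 3.8.

**Appendix. Two elementary inequalities.** Put $y:=1+\log\nu$ and $N_0:=\nu/y$. Then $1\le N_0\le\nu$ and $\phi(\nu)=\frac2\pi\nu\log N_0$. We claim that

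$$(2\nu-N)\log N\le2\nu\log N_0+2\nu\qquad\text{for }1\le N\le\nu.$$

This is clear for $N\le N_0$. Let $N=uN_0$ with $u>1$. Since $1+\log N_0=y-\log y\ge y/2$, we have $N\log N\ge N(1+\log N_0)-\nu\ge u\nu/2-\nu$. The claim now follows from $2\log u-u/2<1$. Together with (3.3) and $\log N\le\nu$, it gives

$$(2\nu+1-N)(\mathcal L_N+1)\le4.64\,\nu+\phi(\nu)+\tfrac3\pi\nu\le\phi(\nu)+5.6\,\nu.\tag{A.1}$$

For $N=\lceil N_0\rceil$, (3.3) and $N_0\log N_0\le\nu$ give

$$(2\nu-2N+1)\mathcal L_N\ge\phi(\nu)-\tfrac1\pi(2N_0+1)\log N_0\ge\phi(\nu)-\nu.\tag{A.2}$$
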